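\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{The entropy power conjecture at all orders for Cauchy mixtures and for a family of log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\small
\parbox{0.85\textwidth}{
\textbf{Abstract.} The entropy power conjecture asserts that the derivatives in $t$ of the entropy power of $X+Z_t$, with $Z_t$ a Gaussian noise of variance $t$, alternate in sign. It is false in general, even for log-concave densities. We prove it, at all orders and all times, for a class of symmetric heavy-tailed laws on the line. The class contains the stable laws of index at most one, Student's laws with at most two degrees of freedom, and all Cauchy scale mixtures with a finite logarithmic moment. For these laws the entropy power is even a complete Bernstein function. In every dimension we also construct an infinite-dimensional family of log-concave perturbations of the Gaussian for which both the entropy power and the reciprocal of Fisher information have alternating derivatives of all orders.}
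\end{center}

\section{Introduction}

The entropy, the entropy power and the Fisher information of a random vector $X$ in $\R^n$ with density $f$ are
\[
H(X)=-\int_{\R^n} f\log f\,dx,\qquad N(X)=\frac{e^{2H(X)/n}}{2\pi e},\qquad I(X)=\int_{\R^n}\frac{|\nabla f|^2}{f}\,dx .
\]
We write $Z_t$ for a centered Gaussian vector with covariance $tI_n$, independent of $X$. Its density is $\gamma_t$, and $\gamma=\gamma_1$. The three functionals are linked by de Bruijn's identity
\begin{equation}\label{dB}
\frac{d}{dt}\log N(X+Z_t)=\frac1n\, I(X+Z_t).
\end{equation}
Costa \cite{Cos} sharpened the entropy power inequality (EPI) by showing that $N(X+Z_t)$ is concave in $t$. For log-concave $X$, Toscani \cite{Tos} proved that $\tilde I(X+Z_t)=n/I(X+Z_t)$ is concave too, and deduced that the third derivative of $N(X+Z_t)$ is nonnegative. He suggested that the signs go on alternating:
\begin{equation}\label{EP}
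(-1)^{m-1}\frac{d^m}{dt^m}N(X+Z_t)\ge0\qquad\text{for all } m\ge1,\ t>0 .
\end{equation}
This is now called the entropy power conjecture. By a result of Wang \cite{Wan1}, it implies McKean's conjecture \cite{McK} that the Gaussian is extremal for each derivative of the entropy at given variance. It also implies the conjecture of Cheng and Geng \cite{CG} that $I(X+Z_t)$ is completely monotone.

The known general results concern the first few derivatives. On the line, the derivatives of the entropy have the expected sign up to order four \cite{CG}. For log-concave densities this is so up to order five, on the line \cite{ZAG} and in every dimension \cite{Wan2}. Gu and Sellke \cite{GS} then disproved all three conjectures, even for log-concave densities. Zou, Fan, Gao and Wang found a planar counterexample to \eqref{EP} at order three \cite{Zou1} and explicit log-concave counterexamples at high orders \cite{Zou2}.

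The question is therefore which laws satisfy \eqref{EP}, and for what reason. We have not found in the literature a proof of \eqref{EP} for any non-Gaussian law. The positive results just quoted treat one derivative at a time. Here we treat all of them together, by making $t$ complex.

Consider the probability densities on $\R$ of the form
\begin{equation}\label{class}
f(x)=\exp\Big\{-\int\log(x^2+b^2)\,\kappa(db)\Big\}\int\frac{\sigma(db)}{x^2+b^2},
\end{equation}
where $\kappa,\sigma$ are finite nonnegative measures with compact support in $(0,\infty)$, and $\kappa$ has mass at most $1/2$. Let $\A$ be the set of probability laws that are weak limits of such densities.

The choice $\kappa=0$ gives all scale mixtures of the Cauchy law. By Bernstein's theorem, these are the symmetric laws whose characteristic function is completely monotone on $(0,\infty)$. They form a convex set, closed under convolution, which contains the symmetric stable and Linnik laws of index $\alpha\le1$ and the horseshoe law \cite{CPS}. It also contains Student's laws with $\nu\le1$ degrees of freedom, since $w^{-p}$ is a constant multiple of $\int_0^\infty s^{-p}(w+s)^{-1}ds$ for $0<p<1$. Student's laws with $1<\nu\le2$ are obtained by concentrating $\kappa$ and $\sigma$ at one point.

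Our main result is that every $X$ with law in $\A$ satisfies
\begin{equation}\label{rep}
I(X+Z_t)=\int_0^\infty\frac{\eta(\lambda)}{(t+\lambda)^2}\,d\lambda,\qquad t>0,
\end{equation}
for some measurable $\eta$ with $0\le\eta\le1$. If $\E\log(1+|X|)<\infty$, so that the entropy is finite, it follows that
\begin{equation}\label{CBF}
N(X+Z_t)=c_0+c_1t+\int_{(0,\infty)}\frac{t}{t+\lambda}\,\rho(d\lambda),
\end{equation}
with $c_0,c_1\ge0$ and a nonnegative measure $\rho$. Functions of this form are called \emph{complete Bernstein functions}, and they clearly satisfy \eqref{EP}. The same method shows that $N(X+\sqrt t\,Y)$ is a complete Bernstein function for every symmetric log-concave $X$ on the line, when the noise $Y$ is Cauchy.

Heavy tails are necessary for \eqref{CBF}: we will see that, on the line, only Gaussians satisfy it and have a finite fourth moment. Light tails are nevertheless compatible with \eqref{EP}. In every dimension we exhibit a set of functions $u$, dense in the orthogonal complement of the quadratic polynomials in $L^2(\gamma)$, with the following property. For $0<\eps<\eps_0(u)$, the density $(1+\eps u)\gamma$ is log-concave and satisfies both \eqref{EP} and
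\begin{equation}\label{FI}
(-1)^{m-1}\frac{d^m}{dt^m}\tilde I(X+Z_t)\ge0\qquad\text{for all } m\ge1,\ t>0 .
\end{equation}
For these densities, both theorems of \cite{Tos} thus extend to all orders.

Analyticity in $t$ was used in \cite{GS,Zou2} to produce counterexamples. Zhang \cite{Zha} used complex zeros and the backward heat flow to show that the low signal-to-noise expansion of the mean-square error diverges for every non-Gaussian sub-Gaussian law on the line. Our argument goes the other way, and rests on the absence of zeros. In a different setting, Jozsa and Mitchison \cite{JM} proved that the entropy of a finite distribution is a Pick function of its elementary symmetric polynomials.

Section \ref{s2} contains the key inequality, which bounds the imaginary part of the entropy of a complex density. In Section \ref{s3} we verify its hypotheses for the densities \eqref{class}. Section \ref{s4} proves \eqref{rep} and its consequences, and Section \ref{s5} deals with \eqref{FI}.

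\section{An inequality for complex densities}\label{s2}

Logarithms and arguments take their principal values, and $0\log0=0$. Let $\Omega=\{z=x+iv: x\ge0,\ v\ge0\}$. For $\pi/2\le\beta<\pi$ put
\[
\Sigma_\beta=\{se^{i\varphi}: s\ge0,\ -\pi/2\le\varphi\le\beta\}.
\]
This sector contains no negative number, and it is stable under the addition of positive numbers. We call a pair $(G,k)$ \emph{admissible} if
\begin{itemize}
\item[(a)] $G$ is continuous on $\Omega$, holomorphic inside, and $O(|z|^{-2})$ at infinity;
\item[(b)] $G(\Omega)\subset\Sigma_\beta$, and $G(iv)=-i\phi(v)$ with $\phi(v)\ge0$ for $v\ge0$;
\item[(c)] $k$ is nonnegative, nonincreasing and integrable on $[0,\infty)$.
\end{itemize}
Given such a pair, we estimate the entropy of $g=G+k$ on the half-line.

Set $A=\int_0^\infty\phi\,dv$. The function $G\log G$ is continuous on $\Omega$, holomorphic inside, and $O(|z|^{-3/2})$. Turning the path of integration onto the imaginary axis gives
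\[
\int_0^\infty G\,dx=A,\qquad \int_0^\infty G\log G\,dx=\int_0^\infty\phi\,\Big(\log\phi-\frac{i\pi}2\Big)\,dv .
\]
For $r>0$, the derivative in $r$ of $\im[(G+r)\log(G+r)]$ is $\arg(G+r)$. Hence
\begin{equation}\label{ident}
-\im\int_0^\infty g\log g\,dx=\frac\pi2A-\int_0^\infty\!\!\int_0^{k(x)}\arg(G(x)+r)\,dr\,dx .
\end{equation}
As $\arg(G+r)\ge-\pi/2$, the right-hand side is at most $\frac\pi2(A+\int k)=\frac\pi2\int g$.

We now show that it is nonnegative. Fix $r>0$ and define
\[
\Psi_r(z)=\im\int_z^\infty\log\Big(1+\frac{G(\zeta)}r\Big)\,d\zeta,\qquad z\in\Omega .
\]
The integrand is continuous, holomorphic inside and $O(|\zeta|^{-2})$, so the path may go to infinity in any direction of $\Omega$. The function $\Psi_r$ is harmonic, is $C^1$ up to the boundary, and tends to zero at infinity. Moreover
\[
\partial_x\Psi_r=-\arg(1+G/r),\qquad \partial_v\Psi_r=-\log|1+G/r|,
\]
and
\[
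\Psi_r(iv)=\frac12\int_v^\infty\log\Big(1+\frac{\phi(s)^2}{r^2}\Big)\,ds\ge0 .
\]
Suppose that $\Psi_r$ takes a negative value. Its minimum is then attained at a real point $x_0>0$, where $\partial_x\Psi_r=0$. So $G(x_0)$ is real, and $G(x_0)\ge0$ by (b). This gives $\partial_v\Psi_r(x_0)\le0$, which contradicts Hopf's boundary lemma. Thus $\Psi_r\ge0$, and for every $R\ge0$
\[
\int_0^R\arg(G(x)+r)\,dx=\Psi_r(0)-\Psi_r(R)\le\Psi_r(0).
\]
By (c), the set $\{x:k(x)>r\}$ is empty or is a bounded interval starting at $0$. By Fubini's theorem, the double integral in \eqref{ident} is therefore at most
\[
\int_0^\infty\Psi_r(0)\,dr=\frac12\int_0^\infty\!\!\int_0^\infty\log\Big(1+\frac{\phi(v)^2}{r^2}\Big)\,dr\,dv=\frac\pi2A ,
\]
where we used $\int_0^\infty\log(1+r^{-2})\,dr=\pi$. This establishes

\begin{lem}\label{L1}
If $(G,k)$ is admissible and $g=G+k$, then $\int_0^\infty g\,dx$ is real and
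\[
0\le-\im\int_0^\infty g\log g\,dx\le\frac\pi2\int_0^\infty g\,dx .
\]
\end{lem}

\section{The decomposition at imaginary scale}\label{s3}

Call a density \eqref{class} \emph{regular} if $\kappa$ and $\sigma$ have smooth densities, and the mass $\theta$ of $\kappa$ satisfies $0<\theta<1/2$. In this section $X$ has a regular density $f$. We continue the density of $aX+Z_1$ to imaginary values of $a$, and show that it is then the sum of an admissible pair.

For $\im z>0$ define
\[
Q(z)=\exp\Big\{-\int\log(b^2-z^2)\,\kappa(db)\Big\},\qquad S(z)=\int\frac{\sigma(db)}{b^2-z^2},\qquad F=QS ,
\]
so that $F(ix)=f(x)$ for $x>0$. Since $\kappa$ and $\sigma$ are smooth, $Q$, $Q'/Q$ and $S$ extend to bounded continuous functions on the closed half-plane. At infinity $Q=O(|z|^{-2\theta})$ and $S=O(|z|^{-2})$. The reflection $z\mapsto-\bar z$ conjugates the values of $Q$ and of $S$, and $\im S\ge0$ on $\Omega$. Finally,
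\begin{equation}\label{argQ}
\arg Q(z)=\int\big[\pi-\arg(z-b)-\arg(z+b)\big]\,\kappa(db).
\end{equation}
So $\arg Q$ lies in $[-\pi\theta,\pi\theta]$, is nondecreasing along horizontal lines, and is nonnegative on $\Omega$.

Put $\mu(b)=2\im F(b)$ for $b>0$. This function vanishes near $0$, and $\int_0^\infty(1+b)|\mu|\,db<\infty$. Since $\im F$ is odd on $\R$, Cauchy's formula gives
\begin{equation}\label{mix}
F(z)=\frac1\pi\int_0^\infty\frac{b\,\mu(b)}{b^2-z^2}\,db .
\end{equation}
Thus $f$ is a signed mixture of Cauchy densities. We have $\int\mu=1$, and the characteristic function of $X$ is $L(|\xi|)$, where $L(s)=\int_0^\infty e^{-sb}\mu(b)\,db$. For $\re a\ge0$ set
\begin{equation}\label{ga}
g_a(x)=\frac1\pi\int_0^\infty\cos(x\xi)\,e^{-\xi^2/2}L(a\xi)\,d\xi .
\end{equation}
When $a\ge0$, this is the density of $aX+Z_1$.

Define
\[
G(z)=-i\int_\R F(z+y)\gamma(y)\,dy,\qquad k(x)=\int_0^\infty\gamma(x+b)\mu(b)\,db .
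\]
For $\im z>0$ we have $b/(b^2-z^2)=\int_0^\infty e^{iz\xi}\sin(b\xi)\,d\xi$. Hence \eqref{mix} yields
\[
G(z)=-\frac i\pi\int_0^\infty\!\!\int_0^\infty e^{iz\xi-\xi^2/2}\sin(b\xi)\,\mu(b)\,db\,d\xi,
\]
and by continuity this holds for real $z$ too. The identity
\begin{equation}\label{trig}
\cos(x\xi)\,e^{-ib\xi}=-ie^{ix\xi}\sin(b\xi)+\cos((x+b)\xi)
\end{equation}
now shows that $g_i=G+k$. Condition (a) follows from $|F(z)|\le C(1+|z|)^{-2}$.

\medskip
We turn to condition (b). For $0\le\tau\le1$ and $\im z>0$ let
\[
Q_\tau(z)=\E\,Q(z+Z_\tau),\qquad F_\tau(z)=\E\,F(z+Z_\tau).
\]
By \eqref{argQ}, $|\arg Q_\tau|\le\pi\theta$ and $|Q_\tau(z)|\ge\cos(\pi\theta)\,\E|Q(z+Z_\tau)|>0$. The functions
\[
S_\tau=F_\tau/Q_\tau,\qquad B_\tau=Q_\tau'/Q_\tau
\]
are therefore holomorphic. On each horizontal line they are bounded by $1/\cos(\pi\theta)$ times the supremum on that line of $|S|$ and of $|Q'/Q|$, respectively. Both $Q_\tau$ and $S_\tau$ are real on the imaginary axis.

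Gaussian integration by parts and symmetrization give, for $\tau>0$,
\[
\im\big(Q_\tau'\overline{Q_\tau}\big)(z)=\frac1{2\tau}\iint(y-y')\im\big[Q(z+y)\overline{Q(z+y')}\big]\gamma_\tau(y)\gamma_\tau(y')\,dy\,dy' .
\]
The integrand is nonnegative, because $\arg Q$ is nondecreasing along the line and varies by less than $\pi$. Hence $\im B_\tau\ge0$. Since $\im B_\tau=\partial_x\arg Q_\tau$, we also get $0\le\arg Q_\tau\le\pi\theta$ in the first quadrant.

Both $Q_\tau$ and $F_\tau$ solve the heat equation, so
\[
\partial_\tau S_\tau=\tfrac12S_\tau''+B_\tau S_\tau' .
\]
Let $z$ be interior to $\Omega$ and let $W$ be a real Brownian motion. Solve
\[
d\zeta_r=dW_r+B_{1-r}(\zeta_r)\,dr,\qquad \zeta_0=z,\qquad 0\le r\le1 .
\]
As in the reverse Loewner flow, the imaginary part of $\zeta_r$ does not decrease. The process thus stays in a half-plane where the drift is bounded and Lipschitz. By It\^o's formula, $S_{1-r}(\zeta_r)$ is a bounded martingale.

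Stop it when $\zeta_r$ first meets the imaginary axis, or at $r=1$ if this never happens. In the first case its value is real. In the second case its value is $S(\zeta_1)$ with $\zeta_1\in\Omega$. Taking expectations gives $\im S_1(z)\ge0$.

It follows that $G=-iQ_1S_1$ maps the interior of $\Omega$ into $\Sigma_\beta$, with $\beta=\pi/2+\pi\theta<\pi$. By continuity it maps all of $\Omega$ there. On the imaginary axis, the Cauchy--Riemann equations give $\partial_vS_1(iv)=-\partial_x\im S_1(iv)\le0$. As $S_1(iv)\to0$ when $v\to\infty$, we have $S_1(iv)\ge0$. So $\phi(v)=Q_1(iv)S_1(iv)\ge0$, and (b) holds.

\medskip
Condition (c) needs an argument because $\mu$ changes sign. We claim that
\begin{equation}\label{M}
M(R):=\int_0^Rb\,\mu(b)\,db=2\im\int_0^RzF(z)\,dz\ge0,\qquad R>0 .
\end{equation}
Move the path to the upper semicircle $\Gamma$ from $0$ to $R$. Since $\sigma$ has a bounded density, Fubini's theorem applies, and
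\[
M(R)=2\int\chi(b)\,\sigma(db),\qquad \chi(b)=\im\int_\Gamma\frac{zQ(z)}{b^2-z^2}\,dz .
\]
If $b>R$, we move $\Gamma$ back to $[0,R]$. If $b<R$, we move it to the imaginary half-axis followed by $[R,\infty)$ run backwards. This is allowed because the integrand is $O(|z|^{-1-2\theta})$, and the imaginary half-axis contributes a real number. In the two cases we find
\[
\chi(b)=\int_0^R\frac{x\im Q(x)}{b^2-x^2}\,dx\ge0,\qquad\qquad \chi(b)=\int_R^\infty\frac{x\im Q(x)}{x^2-b^2}\,dx\ge0 .
\]
This proves \eqref{M}. For $x\ge0$, the function $\psi(b)=(1+x/b)\gamma(x+b)$ decreases to zero on $(0,\infty)$. As $M$ is bounded and vanishes near $0$,
\[
-k'(x)=\int_0^\infty\psi\,M'\,db=-\int_0^\infty\psi'M\,db\ge0 .
\]
Since $k$ is integrable and vanishes at infinity, (c) follows.

For $\tau>0$, the variable $\tau X$ has a regular density with the same $\theta$. Applying the above to $\tau X$, we arrive at

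\begin{lem}\label{L2}
Let $X$ have a regular density. For every $\tau>0$, the restriction of $g_{i\tau}$ to $[0,\infty)$ is the sum of an admissible pair, with $\beta=\pi/2+\pi\theta$.
\end{lem}

\section{Costa's EPI at all orders}\label{s4}

We use the following facts from \cite[Chapters 6 and 7]{SSV}. For a smooth function $\Phi:(0,\infty)\to(0,\infty)$, these properties are equivalent:
\begin{itemize}
\item[(i)] $\Phi$ is a complete Bernstein function;
\item[(ii)] $\Phi$ extends holomorphically to $\C\setminus(-\infty,0]$, with $\im\Phi(t)\ge0$ for $\im t>0$;
\item[(iii)] $(\log\Phi)'(t)=\int_0^\infty\eta(\lambda)(t+\lambda)^{-2}d\lambda$ for a measurable $\eta$ with $0\le\eta\le1$.
\end{itemize}
Moreover, complete Bernstein functions are preserved by finite pointwise limits. We also recall that \eqref{dB} holds on the line as soon as $H(X+Z_t)$ is finite \cite{WV}, in particular when $\E\log(1+|X|)<\infty$.

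Assume first that $X$ has a regular density. The functions $g_a(x)$ in \eqref{ga} are uniformly bounded, jointly continuous, even in $x$ and holomorphic for $\re a>0$. They satisfy $g_{\bar a}=\overline{g_a}$. The Fourier transform of $g_a$ is $e^{-\xi^2/2}L(a|\xi|)$, and $L$, $L'$ are bounded on the closed right half-plane. Plancherel's theorem gives
\begin{equation}\label{L2b}
\big\|(1+|x|)g_a\big\|_{L^2}\le C(1+|a|),\qquad\text{and then}\qquad \int_\R g_a\,dx=1 .
\end{equation}

Next we show that $g_a(x)$ stays in the sector $\Lambda=\{se^{i\varphi}:s\ge0,\ |\varphi|\le\beta\}$. Fix $x$. By Lemma \ref{L2} and the symmetries, $g_a(x)\in\Lambda$ when $\re a=0$. By the Riemann--Lebesgue lemma, $g_a(x)\to0$ as $|a|\to\infty$, while $g_0(x)>0$. Hence the set
\[
K=\{g_a(x):\re a\ge0\}\cup\{0\}
\]
is compact, and $\partial K\subset\Lambda$ by the open mapping theorem. The complement of $\Lambda$ is connected and unbounded, and it misses $\partial K$. So it misses $K$. By the open mapping theorem again, $g_a(x)$ is interior to $\Lambda$ when $\re a>0$.

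We may thus define
\[
h(a)=-\int_\R g_a\log g_a\,dx,\qquad \re a\ge0 .
\]
We have $|g_a\log g_a|\le C|g_a|^{3/4}$. By \eqref{L2b} and H\"older's inequality,
\[
\int_{|x|\ge R}|g_a\log g_a|\,dx\le C(1+|a|)^{3/4}(1+R)^{-1/8},\qquad R\ge0 .
\]
So $h$ is continuous on the closed half-plane, holomorphic inside, and $O(|a|^{3/4})$ at infinity.

The harmonic function $\im h$ vanishes on the positive real axis. By Lemmas \ref{L1} and \ref{L2}, it lies in $[0,\pi/2]$ on the positive imaginary axis. The Phragm\'en--Lindel\"of principle in the quadrant yields
\begin{equation}\label{PL}
0\le\im h(a)\le\arg a,\qquad 0<\arg a<\pi/2 .
\end{equation}
By scaling,
\[
2H(X+Z_t)=\log t+2h(t^{-1/2}).
\]
The right-hand side is holomorphic on $\C\setminus(-\infty,0]$. For $\im t>0$, its imaginary part lies in $[0,\arg t]$, by \eqref{PL} and $h(\bar a)=\overline{h(a)}$. Therefore $N(X+Z_t)$ has property (ii). Now (iii) and \eqref{dB} give \eqref{rep}.

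It remains to remove regularity. Every density \eqref{class} is a pointwise, hence weak, limit of regular ones: mollify $\kappa$ and $\sigma$, adjust the mass of $\kappa$, and normalize. So it suffices to check that \eqref{rep} passes to weak limits.

Let $X_j\to X$ in law, and let $p_j$ be the density of $X_j+Z_t$. Then $p_j$ and $p_j'$ converge pointwise, and
\[
\frac{p_j'(x)^2}{p_j(x)}\le\frac1{t^2}\,\E\big[(x-X_j)^2\gamma_t(x-X_j)\big].
\]
The majorants converge pointwise, and they and their limit all have integral $1/t$. By generalized dominated convergence, $I(X_j+Z_t)\to I(X+Z_t)$. Any weak-$*$ limit point in $L^\infty(0,\infty)$ of the corresponding functions $\eta_j$ then satisfies \eqref{rep}. When the entropy is finite, \eqref{dB} and (iii) turn \eqref{rep} into \eqref{CBF}. This completes the proof of

\begin{thm}\label{T1}
Let $X$ be a real random variable with law in $\A$. Then $I(X+Z_t)$ has the representation \eqref{rep}, and in particular is completely monotone. If moreover $\E\log(1+|X|)<\infty$, then $N(X+Z_t)$ is a complete Bernstein function of $t$, and
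\[
(-1)^{m-1}\frac{d^m}{dt^m}N(X+Z_t)\ge0\qquad\text{for all } m\ge1,\ t>0 .
\]
\end{thm}

Two consequences are immediate. First, property (iii) is preserved by geometric means. So \eqref{EP} holds for every vector in $\R^n$ whose coordinates are independent, have laws in $\A$ and have finite logarithmic moments.

Second, let $V_s=\Var(X\mid\sqrt s\,X+Z_1)$, so that $\E V_s$ is the minimum mean-square error at signal-to-noise ratio $s$. One has $\E V_s=t-t^2I(X+Z_t)$ with $t=1/s$. For laws in $\A$ this becomes
\[
\E V_s=\int_0^\infty\frac{1-\eta(\lambda)}{(1+s\lambda)^2}\,d\lambda ,
\]
which is completely monotone in $s$.

\medskip
For the Cauchy law itself, the proof uses little about the Gaussian, and the roles of signal and noise can be exchanged. Let $X$ have a symmetric log-concave density, and let $Y$ be an independent standard Cauchy variable. For $\delta>0$, the density $p$ of $X+Z_\delta$ is an even Schwartz function, decreasing on $[0,\infty)$. Define $g_a$ by \eqref{ga}, with $\hat p(\xi)e^{-a\xi}$ in place of $e^{-\xi^2/2}L(a\xi)$. By \eqref{trig}, $g_{i\tau}=G+k$ with
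\[
G(z)=-\frac i\pi\int_0^\infty e^{iz\xi}\,\hat p(\xi)\sin(\tau\xi)\,d\xi,\qquad k(x)=p(x+\tau).
\]
Two integrations by parts give (a), and (c) is clear. The function $\re G$ vanishes on the imaginary axis, and equals $\frac12[p(x-\tau)-p(x+\tau)]\ge0$ for $x\ge0$. Hence $\re G\ge0$ on $\Omega$. The Cauchy--Riemann equations show as before that $\phi$ decreases to zero. So (b) holds with $\beta=\pi/2$.

For $\re a>0$, the function $g_a$ is the convolution of $p$ with $a/[\pi(a^2+x^2)]$, so $\re g_a>0$. The bound \eqref{L2b} still holds, and \eqref{PL} follows as above. Thus $N(X+Z_\delta+\sqrt t\,Y)=e^{2h(\sqrt t)}/(2\pi e)$ has property (ii). As $\delta\to0$ with $t$ fixed, the densities converge pointwise and stay below $C/(1+x^2)$, so their entropies converge. We obtain

\begin{thm}\label{T2}
Let $X$ have a symmetric log-concave density on $\R$, and let $Y$ be an independent standard Cauchy variable. Then $N(X+\sqrt t\,Y)$ is a complete Bernstein function of $t$.
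\end{thm}

Let us finally see why heavy tails appear in Theorem \ref{T1}. Suppose that $X$ is real, that $\E X^4<\infty$, and that \eqref{CBF} holds. Then
\[
\Phi(s)=N(\sqrt s\,X+Z_1)=sN(X+Z_{1/s})
\]
is also of the form \eqref{CBF}. The identities $\Phi'=\Phi\,\E V_s$ and $(\E V_s)'=-\E V_s^2$ (see \cite{GWSV}) give $-\Phi''=\Phi\Var(V_s)$.

By Bayes' formula, $V_s\to\Var X$ in probability as $s\to0$. The convergence holds in $L^2$, because $V_s^2$ is bounded by a conditional expectation of $X^4$. So $-\Phi''$ is nonnegative and nonincreasing, and it tends to zero at $s=0$. It vanishes identically, and $\Phi(s)=1+s\Var X$. Only Gaussians have maximal entropy at given variance. This proves

\begin{prop}\label{P1}
If $X$ is real, $\E X^4<\infty$, and $N(X+Z_t)$ is a complete Bernstein function, then $X$ is Gaussian or constant.
\end{prop}

\section{The reciprocal of Fisher information}\label{s5}

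We now work in $\R^n$, $n\ge1$. Let $\mathcal U$ be the set of functions
\[
u(x)=\big(P(x)-c|x_1|\big)e^{-|x|^2},\qquad c>0,\quad P\text{ a real polynomial},
\]
that are orthogonal in $L^2(\gamma)$ to all polynomials of degree at most two, but not to all polynomials of degree three. The corner at $x_1=0$ is what will make the estimates uniform in the order of differentiation.

Let $\mathcal H$ be the orthogonal complement of the polynomials of degree at most two. The functions $Pe^{-|x|^2}$ form a dense subspace of $L^2(\gamma)$, and $\mathcal H$ has finite codimension. Hence this subspace meets $\mathcal H$ densely, and $(P_0-|x_1|)e^{-|x|^2}\in\mathcal H$ for some polynomial $P_0$. We add small positive multiples of the latter function, and note that the condition in degree three is open and dense. This shows that $\mathcal U$ is dense in $\mathcal H$.

Fix $u\in\mathcal U$. For small $\eps>0$, the function $f=(1+\eps u)\gamma$ is a probability density with mean zero and covariance $I_n$. On each side of $\{x_1=0\}$ the Hessian of $\log f$ is $-I_n+O(\eps)$, uniformly. Across this hyperplane $\partial_1\log f$ jumps downwards. So $f$ is log-concave.

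If $X$ has density $f$, then $X+Z_t$ has density
\[
\gamma_{1+t}(x)\Big[1+\eps\, U\Big(\frac x{1+t}\Big)\Big],\qquad U=\gamma_{t/(1+t)}*u .
\]
Its Fisher information relative to $\gamma_{1+t}$ equals $I(X+Z_t)-n/(1+t)$. Therefore
\[
I(X+Z_t)=\frac n{1+t}+\frac{\eps^2R(\eps,t)}{(1+t)^2},\qquad R(\eps,t)=\int\gamma_{1/(1+t)}\,\frac{|\nabla U|^2}{1+\eps U}\,dx ,
\]
and
\begin{equation}\label{D}
\tilde I(X+Z_t)=1+t-\frac{\eps^2}n\,D(\eps,t),\qquad D=R\,\Big(1+\frac{\eps^2R}{n(1+t)}\Big)^{-1}.
\end{equation}
We will prove that $D(\eps,\cdot)$ is the Laplace transform of a positive function.

\medskip
We begin by continuing $R$ to the sector $\Delta=\{t\ne0:|\arg t|\le2\pi/3\}$. Put
\[
u_a(x)=\big(P(ax)-ca|x_1|\big)e^{-a^2|x|^2},\qquad p=\frac1{a^2(1+t)},\qquad q=\frac t{a^2(1+t)} ,
\]
so that $p+q=a^{-2}$. For $a,t>0$, a change of variables gives
\begin{equation}\label{Rc}
R(\eps,t)=\int\gamma_p\;\frac{a^{-2}\sum_j(\gamma_q*\partial_ju_a)^2}{1+\eps\,\gamma_q*u_a}\,dx .
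\end{equation}
Choose $a^2=\sqrt t/(1+t)$, which makes $p=t^{-1/2}$ and $q=t^{1/2}$. For $t\in\Delta$, the arguments of $p$, $q$ and $a^2$ then lie in $[-\pi/3,\pi/3]$. For such arguments the complex Gaussian kernels satisfy
\begin{equation}\label{ker}
\int\gamma_s\,dx=1,\qquad |\gamma_s|\le2^{n/2}\gamma_{2|s|} ,
\end{equation}
and $u_a$, $a^{-1}\nabla u_a$ are uniformly bounded. So, for $\eps$ in a fixed complex disc about $0$, formula \eqref{Rc} defines a bounded continuous function of $(\eps,t)$, holomorphic in the interior.

We claim that, uniformly for $\eps$ in this disc and $t\in\Delta$,
\begin{equation}\label{est}
|R(\eps,t)|\le C|t|^{-2},\qquad |R(\eps,t)-R(\eps,0)|\le C|t|^{1/2}.
\end{equation}
Formula \eqref{Rc} does not change when $a$ is multiplied by a positive number and $p,q$ are rescaled accordingly. So we may normalize $|a|=1$. Then $|p|=1/|1+t|$ and $|q|=|t|/|1+t|$, and $|1+t|$ is comparable to $1+|t|$ on $\Delta$.

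For the first bound it suffices to take $|t|\ge1$. Let $w(x,s)=\gamma_s*\partial_ju_a(x)$. For $a>0$, the orthogonality assumptions give
\[
w(0,a^{-2})=a\int x_ju\,\gamma\,dx=0,\qquad \partial_lw(0,a^{-2})=a^2\int(x_jx_l-\delta_{jl})u\,\gamma\,dx=0 .
\]
By analytic continuation, these quantities vanish for complex $a$ as well. The segment from $q$ to $q+p=a^{-2}$ stays in a fixed compact subset of $\{\re s>0\}$. There $\partial_sw$ and $\nabla_x^2w$ are bounded. Hence $|w(x,q)|\le C(|x|^2+|p|)$, and \eqref{ker} gives $|R|\le C|p|^2$.

For the second bound it suffices to take $|t|\le1$, so that $|p|$ is comparable to $1$. The functions $u_a$ and $\partial_ju_a$ are bounded, and Lipschitz on each side of $\{x_1=0\}$. By \eqref{ker}, convolution with $\gamma_q$ changes them by at most
\[
C\big(|q|^{1/2}+e^{-x_1^2/(4|q|)}\big).
\]
Dropping the convolutions in \eqref{Rc} thus causes an error $O(|q|^{1/2})$. Replacing $\gamma_p$ by $\gamma_{p+q}$ causes an error $O(|q|)$. We are left with
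\[
\int\gamma_{a^{-2}}\;\frac{a^{-2}\sum_j(\partial_ju_a)^2}{1+\eps u_a}\,dx .
\]
This is holomorphic in $a$ and equals $R(\eps,0)$ for $a>0$, hence throughout the sector. This proves \eqref{est}. After shrinking the disc, $D$ satisfies \eqref{est} too.

\medskip
Orient $\partial\Delta$ upwards and set
\[
\ell(\eps,\lambda)=\frac1{2\pi i}\int_{\partial\Delta}e^{\lambda t}D(\eps,t)\,dt,\qquad\lambda>0 .
\]
This function is holomorphic in $\eps$, and real for real $\eps$. Fubini's theorem and Cauchy's formula give
\begin{equation}\label{Lap}
D(\eps,t)=\int_0^\infty e^{-\lambda t}\ell(\eps,\lambda)\,d\lambda,\qquad t>0 .
\end{equation}
Since $\int_{\partial\Delta}e^{\lambda t}dt=0$, the second bound in \eqref{est} yields $|\ell|\le C\lambda^{-3/2}$. Now replace the part of $\partial\Delta$ in $\{|t|<1/\lambda\}$ by the arc $\Delta\cap\{|t|=1/\lambda\}$. The first bound in \eqref{est} then yields $|\ell|\le C\lambda$. By Schwarz's lemma in $\eps$,
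\begin{equation}\label{err}
|\ell(\eps,\lambda)-\ell(0,\lambda)|\le C|\eps|\,\omega(\lambda),\qquad \omega(\lambda)=\min\{\lambda,\lambda^{-3/2}\}.
\end{equation}

We need a matching lower bound for $\ell(0,\lambda)$. Let $\Pi_k$ be the projection in $L^2(\gamma)$ onto the Hermite polynomials of degree $k$, and put $d_k=\|\Pi_k\nabla u\|^2=(k+1)\|\Pi_{k+1}u\|^2$. Then $d_0=d_1=0$ and $d_2>0$. Mehler's formula gives $D(0,t)=\sum_kd_k(1+t)^{-k}$, so
\begin{equation}\label{l0}
\ell(0,\lambda)=e^{-\lambda}\sum_{k\ge2}d_k\frac{\lambda^{k-1}}{(k-1)!}\ \ge\ d_2\,\lambda e^{-\lambda}.
\end{equation}
The Gaussian average of $\partial_1u$ over $x_2,\dots,x_n$ has the form $-c'\sgn x_1+r(x_1)$. Here $c'>0$, and $r$ is bounded with a bounded Lipschitz derivative. Thus $\|\Pi_kr\|^2=O(k^{-2})$. On the other hand, Sheppard's formula
\[
\sum_k\|\Pi_k\sgn\|^2s^k=\frac2\pi\arcsin s
\]
shows that $\|\Pi_k\sgn\|^2$ has order $k^{-3/2}$ for odd $k$. Hence $k^{3/2}d_k$ is bounded below by a positive constant for large odd $k$.

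A Poisson variable of mean $\lambda$ is even and lies in $[\lambda/2,2\lambda]$ with probability tending to $1/2$ as $\lambda\to\infty$. Together with \eqref{l0}, this gives $\ell(0,\lambda)\ge c''\omega(\lambda)$ for all $\lambda>0$, with $c''>0$. By \eqref{err}, $\ell(\eps,\cdot)$ is positive when $\eps$ is real and small enough.

Now \eqref{D} and \eqref{Lap} give \eqref{FI} with strict inequalities. They also show that $\tilde I'-1$ is positive and completely monotone.

As in \cite{Tos}, we pass from $\tilde I$ to $N$. By \eqref{dB}, $N'=N/\tilde I$, and so
\[
-N''=N'\cdot\frac{\tilde I'-1}{\tilde I}.
\]
The reciprocal of a positive function with completely monotone derivative is completely monotone. Hence the last factor is positive and completely monotone. Leibniz's rule and induction on $m$ give $(-1)^{m-1}N^{(m)}>0$. We have proved

\begin{thm}\label{T3}
Let $n\ge1$ and $u\in\mathcal U$. There is $\eps_0>0$, depending on $n$ and $u$, such that for $0<\eps<\eps_0$ the function $(1+\eps u)\gamma$ is a non-Gaussian log-concave density with covariance $I_n$, and a random vector $X$ with this density satisfies
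\[
(-1)^{m-1}\frac{d^m}{dt^m}\frac1{I(X+Z_t)}>0,\qquad (-1)^{m-1}\frac{d^m}{dt^m}N(X+Z_t)>0
\]
for all $m\ge1$ and all $t>0$.
\end{thm}

By \cite{Wan1}, these vectors satisfy McKean's conjecture at all orders. Replacing $X$ by $X+Z_s$, $s>0$, gives examples with smooth log-concave densities.

\section{Conclusions}

Although false in general, the entropy power conjecture holds in full for a class of laws on the line that includes several classical families. The reason is that, for these laws, twice the entropy continues to the upper half of the complex $t$-plane with imaginary part between $0$ and $\pi$. By Proposition \ref{P1}, this mechanism cannot work for a non-Gaussian log-concave law on the line. Theorem \ref{T3} shows that the conjecture still has many log-concave solutions near the Gaussian, in every dimension.

We have not characterized the laws that satisfy \eqref{EP}. In particular, our results leave open the symmetric stable laws of index $1<\alpha<2$, Student's laws with $\nu>2$, and the rotation invariant Cauchy law in dimension $n\ge2$.

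\end{document}
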